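# A Short Proof of the Privacy and Accuracy of OptStream

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time series such as electricity loads are useful to analysts but revealing about the people who generate them. OptStream, an algorithm of Fioretto and Van Hentenryck, releases such a series one period at a time by sampling a few points, perturbing them, interpolating, and post-processing. This paper gives a short, self-contained proof of its privacy and error guarantees. Privacy follows from one translation of all the noise in the algorithm, with no appeal to a sparse vector theorem or a composition theorem. The original case analysis of the sensitivity becomes one line, and the error bound becomes one application of convexity. The proof also covers windows that overlap two periods. There, equally-spaced sampling keeps the budget $\epsilon$, while adaptive sampling costs at most $2\epsilon$ and can cost more than $\epsilon$.

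## 1. Introduction

Differential privacy (Dwork, McSherry, Nissim, & Smith, 2006) limits how much one person's data can affect a published result. For streams, the $w$-event model (Kellaris, Papadopoulos, Xiao, & Papadias, 2014) asks for this protection over $w$ consecutive time steps. Perturbing every value achieves it, with a squared error of order $w^3/\epsilon^2$ per period. OptStream (Fioretto & Van Hentenryck, 2019), whose paper is cited below as FV, does better on slowly varying streams by measuring only $k$ of the $w$ values.

The main guarantee of FV has two parts. (Numbering and comparisons refer to the arXiv version.)

- **Privacy** (FV, Lemma 1 with Theorems 6–9). With either sampler, the release of a period is $\epsilon$-differentially private.
- **Accuracy** (FV, Theorem 11). With equally-spaced samples, $m=w/k$, and no post-processing, the expected squared error on an $L$-Lipschitz stream is

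$$O\!\left(m^2L^2w+\frac{w^2L}{\epsilon}+\frac{w^3}{m^2\epsilon^2}\right).$$

This paper proves the two parts as Theorems 1 and 2, from two elementary facts. First, an interpolated value is a convex combination of two samples. This controls both the sensitivity and the error. Second, translating a vector of Laplace variables changes its density by a bounded factor. This handles all four steps of the algorithm at once. The translation technique is known, and Section 7 credits it. No external result on privacy is used.

Two assertions in FV cannot be kept literally, and Section 6 gives counterexamples. The feature queries have sensitivity $w$, rather than $1$. Also, with adaptive sampling, the budget $\epsilon$ does not extend to windows that overlap two periods.

Section 2 fixes the privacy model. Section 3 describes the algorithm and proves its privacy, and Section 4 bounds its error. Section 5 treats whole streams and the extended privacy models. Section 6 compares the proofs and explains the corrections, Section 7 reviews earlier work, and Section 8 concludes.

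## 2. Preliminaries

This section defines the privacy model and proves the one property of Laplace noise that the privacy argument needs.

### 2.1 Differential Privacy on Streams

A stream is represented by its aggregates $x_1,x_2,\ldots$, each of sensitivity one. It is cut into disjoint *periods* of $w\ge2$ steps, and a single period is written $x\in\mathbb R^w$. Two periods are *neighbors* if $\|x'-x\|_\infty\le1$. Two stream prefixes are *$w$-neighbors* if they differ by at most $1$ at each step and agree outside some $w$ consecutive steps. Datasets that are neighbors in the sense of FV have aggregates that are neighbors in this sense.

**Definition 1.** An algorithm $\mathcal A$ on periods is *$\epsilon$-private* if

$$\Pr[\mathcal A(x)\in O]\le e^{\epsilon}\Pr[\mathcal A(x')\in O]$$

for all neighbors $x,x'$ and all measurable sets $O$. An algorithm on streams is *$w$-event $\epsilon$-private* if this holds for all $w$-neighbors.

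### 2.2 Laplace Noise

The distribution $\mathrm{Lap}(s)$ has density $e^{-|u|/s}/(2s)$, mean $0$, and variance $2s^2$.

**Lemma 1.** *Let $\omega$ be a finite vector of independent variables $\omega_j\sim\mathrm{Lap}(s_j)$, and put $\|v\|=\sum_j|v_j|/s_j$. For every fixed vector $v$ and measurable set $E$,*

$$\Pr[\omega\in E]\le e^{\|v\|}\Pr[\omega\in E+v].$$

*Proof.* The density of $\omega$ at $u$ is proportional to $e^{-\|u\|}$, and $e^{-\|u\|}\le e^{\|v\|}e^{-\|u+v\|}$ by the triangle inequality. Integrate over $u\in E$. $\square$

## 3. OptStream for Stream Release

This section describes the release of one period and proves that it is private. The parameters are a number of samples $k$, a threshold $\theta$, a budget $\epsilon=\epsilon_s+\epsilon_p+\epsilon_o$, and partitions $F_1,\ldots,F_p$ of $[w]$, called *features*. The first feature consists of the singletons. All noise variables are independent and may be drawn in advance.

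### 3.1 The Sampling Procedures

A sampler returns a set $S\subseteq[w]$ of $k$ indexes, with $1\in S$.

**Equally-Spaced Sampling.** The set $S$ is fixed in advance and is the same in every period. No noise is drawn, and $\epsilon_s=0$.

**$L_1$-Based Sampling.** For $a<b$ and $a\le t\le b$, the linear interpolant of $x$ is the convex combination

$$\xi_x^{[a,b]}(t)=\frac{b-t}{b-a}\,x_a+\frac{t-a}{b-a}\,x_b. \tag{1}$$

The *score* of the interval is $L_1^{[a,b]}(x)=\sum_{a<t<b}\big|\xi_x^{[a,b]}(t)-x_t\big|$.

Assume $2\le k<w$, since otherwise there is nothing to choose. Put $\Delta=2(w-k)$ and draw

$$\rho\sim\mathrm{Lap}(2\Delta/\epsilon_s),\qquad \mu_1,\ldots,\mu_w\sim\mathrm{Lap}(4k\Delta/\epsilon_s).$$

Start from $S=\{1\}$ and test $t=2,3,\ldots$ in order. With $a$ the largest current element of $S$, *accept* $t$ into $S$ if the *margin*

$$L_1^{[a,t]}(x)+\mu_t-\rho-\theta \tag{2}$$

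is nonnegative, and *reject* it otherwise. The scan ends when $|S|=k$ or when $w-k$ points have been rejected. In the second case, all later points are added to $S$.

This is Algorithm 3 of FV, with the same noise scales. Its condition $w-t\le k-|S|$ says that the number $t-|S|$ of rejections has reached $w-k$.

**Lemma 2.** *For neighbors $x,x'$ and $a<b$, the scores $L_1^{[a,b]}(x)$ and $L_1^{[a,b]}(x')$ differ by at most $2(b-a-1)$.*

*Proof.* Let $h=x'-x$. The score is the $\ell_1$-norm of a linear function of its argument, and $|\xi_h^{[a,b]}(t)|\le1$ by (1). Hence

$$\big|L_1^{[a,b]}(x')-L_1^{[a,b]}(x)\big|\le L_1^{[a,b]}(h)\le2(b-a-1).\qquad\square$$

This implies the bound $2(b-a)$ in Theorem 6 of FV.

### 3.2 The Perturbation and Reconstruction Procedures

Draw $z_1,\ldots,z_w\sim\mathrm{Lap}(k/\epsilon_p)$ and set $\tilde x_t=x_t+z_t$ for $t\in S$. Between consecutive samples, $\tilde x$ is interpolated by (1). After the last sample, it is held constant.

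The last convention is needed because FV assume $w\in S$, but their Algorithm 3 does not enforce it. One may instead end the scan at $|S|=k-1$ and add $w$. The theorems below hold for that variant with the same proofs.

### 3.3 The Optimization-based Post-Processing

Let $Qx$ list the sums of $x$ over the blocks of $F_2,\ldots,F_p$. Each feature is a partition, so

$$\|Qh\|_1\le(p-1)\|h\|_1. \tag{3}$$

Each of these features is answered by the Laplace mechanism with budget $\epsilon_o/(p-1)$ and sensitivity $w$. The answers are therefore $Qx+y$, where $y_j\sim\mathrm{Lap}((p-1)w/\epsilon_o)$. If $p=1$, both $Qx$ and $y$ are empty.

The vector $\tilde c=(\tilde x,Qx+y)$ has one entry for each block of each feature. Let $K$ be the closed convex set of such vectors that are nonnegative and consistent: when one feature refines another, each coarse entry equals the sum of the fine entries inside it. Let $c^*$ be the point of $K$ nearest to $\tilde c$ in the norm given by $\|u\|_\lambda^2=\sum_i\|u_i\|_2^2/|F_i|$, where $u_i$ collects the entries of $F_i$. The release $\hat x$ consists of the entries of $c^*$ for $F_1$.

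For privacy, all that matters is that $\hat x$ is a fixed function of the *record*

$$R(x,\omega)=\big(S,\ (x_t+z_t)_{t\in S},\ Qx+y\big),\qquad \omega=(\rho,\mu,z,y).$$

### 3.4 Privacy of the Release

**Theorem 1.** *With either sampler, the record is $\epsilon$-private. In particular, so is the release $\hat x$.*

*Proof.* Fix neighbors $x$ and $x'=x+h$, a measurable set $O$ of records, and a sample set $S$. Let $E_S$ be the set of noise vectors for which the run on $x$ samples $S$ and has its record in $O$. Define $E'_S$ in the same way for $x'$. Translate $\omega=(\rho,\mu,z,y)$ by

$$v=\big(\Delta,\ \ 2\Delta\mathbf 1_S,\ \ -h\mathbf 1_S,\ \ -Qh\big),$$

where $\mathbf 1_S$ is the indicator vector of $S$ and $h\mathbf 1_S$ is the entrywise product. For the equally-spaced sampler, omit the first two components. By (3),

$$\|v\|\le\frac{\epsilon_s}{2}+\frac{\epsilon_s}{2}+\frac{\epsilon_p}{k}\sum_{t\in S}|h_t|+\frac{\epsilon_o}{w}\sum_{t=1}^w|h_t|\le\epsilon. \tag{4}$$

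Take $\omega\in E_S$ and a test of the run $(x,\omega)$, say on $[a,t]$. All points strictly between $a$ and $t$ were rejected, so there are at most $w-k$ of them. By Lemma 2, passing to $(x',\omega+v)$ changes the score by at most $\Delta$. The change in the margin (2) is therefore

$$\text{at least }-\Delta+2\Delta-\Delta=0\ \text{ if }t\in S,\qquad \text{at most }\Delta-\Delta=0\ \text{ if }t\notin S.$$

So acceptances and rejections are both preserved. By induction on $t$, the run $(x',\omega+v)$ makes the same tests and also samples $S$. The last two components of $v$ cancel the effect of $h$ on the rest of the record. Thus $E_S+v\subseteq E'_S$, and Lemma 1 gives $\Pr[\omega\in E_S]\le e^\epsilon\Pr[\omega\in E'_S]$. Sum over $S$.

Every event about $\hat x$ is an event about the record, which gives the second statement. $\square$

The same argument contains the guarantees for the individual procedures (FV, Theorems 7–9). The first two components of $v$ show that the sampler is $\epsilon_s$-private. The third shows that perturbation is $\epsilon_p$-private for each fixed $S$. The fourth shows that post-processing is $\epsilon_o$-private for each fixed $\tilde x$.

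## 4. Error Analysis

This section bounds the error of the reconstruction and then the effect of post-processing.

### 4.1 Sample and Reconstruct

Let $L=\max_{1<t\le w}|x_t-x_{t-1}|$ be the Lipschitz constant of the period. (FV omit the absolute value. It is needed, since a single large drop can cause a large error.) Let $g$ be the largest gap between consecutive elements of $S\cup\{w\}$.

For equally-spaced samples with $m=w/k$ an integer, $g\le2m$. This holds for the grid $1,1+m,\ldots$, and also for $k\ge2$ points spread evenly from $1$ to $w$, where $g=\lceil (w-1)/(k-1)\rceil$.

**Theorem 2.** *With either sampler,*

$$\mathbb E\big[\|\tilde x-x\|_2^2\ \big|\ S\big]\le w\left(g^2L^2+\frac{2k^2}{\epsilon_p^2}\right).$$

*In particular, equally-spaced sampling without post-processing, where $\epsilon_p=\epsilon$, satisfies*

$$\mathbb E\|\tilde x-x\|_2^2\le4m^2L^2w+\frac{2w^3}{m^2\epsilon^2}. \tag{5}$$

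*Proof.* Condition on $S$, which is independent of $z$. Whenever $|j-t|\le g$,

$$\mathbb E(x_j+z_j-x_t)^2=(x_j-x_t)^2+\mathbb Ez_j^2\le g^2L^2+2k^2/\epsilon_p^2.$$

By (1), $\tilde x_t-x_t$ is a convex combination of at most two such variables $x_j+z_j-x_t$, with weights determined by $S$. The square is convex, so $\mathbb E(\tilde x_t-x_t)^2$ obeys the same bound. Sum over $t$. $\square$

Inequality (5) implies Theorem 11 of FV. If the initial point is measured in addition to $k$ others, apply the theorem with $k+1\le2k$ samples, which multiplies the second term of (5) by at most four.

When $m=\sqrt{w/(\epsilon L)}$ is an admissible spacing, (5) gives an error of at most $6w^2L/\epsilon$. Perturbing every value gives $2w^3/\epsilon^2$.

### 4.2 Optimization-based Post-Processing

Theorem 12 of FV, which comes from Fioretto, Lee, and Van Hentenryck (2018), says that post-processing at most doubles the weighted error. The classical inequality for projections removes the factor of two.

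**Theorem 3.** *If $x\ge0$ and $c=(x,Qx)$, then $\|c^*-c\|_\lambda\le\|\tilde c-c\|_\lambda$.*

*Proof.* The segment from $c^*$ to $c$ lies in $K$, so optimality of $c^*$ gives $\langle\tilde c-c^*,c^*-c\rangle_\lambda\ge0$. Expanding the square yields $\|\tilde c-c\|_\lambda^2\ge\|\tilde c-c^*\|_\lambda^2+\|c^*-c\|_\lambda^2$. $\square$

## 5. Privacy Model Extensions

This section applies the translation of Theorem 1 to whole streams, to changes of arbitrary size, and to hierarchies.

### 5.1 Windows That Overlap Two Periods

**Theorem 4.** *Run OptStream on successive periods with independent noise. With equally-spaced sampling, it is $w$-event $\epsilon$-private. With $L_1$-based sampling, it is $w$-event $(2\epsilon_s+2\epsilon_p+\epsilon_o)$-private.*

*Proof.* Repeat the proof of Theorem 1, fixing the sample sets of all completed periods. Use the translation $v$ in each period where the inputs differ, and zero elsewhere. The norm of the combined translation is bounded by the sum of the middle expression of (4) over at most two periods.

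Since $\sum_t|h_t|\le w$, the feature terms total at most $\epsilon_o$. The other terms total at most $2\epsilon_s+2\epsilon_p$. With equally-spaced sampling, $\epsilon_s=0$ and the sample times repeat with period $w$. A window then contains at most $k$ of them, so the perturbation terms total at most $\epsilon_p$. $\square$

Halving $\epsilon_s$ and $\epsilon_p$ therefore makes the adaptive algorithm $w$-event $\epsilon$-private.

### 5.2 $\alpha$-Indistinguishability and Hierarchical Streams

To protect changes with $\|h\|_\infty\le\alpha$, multiply the four noise scales by $\alpha$. Scores now change by at most $\alpha\Delta$, so multiply the first two components of $v$ by $\alpha$ as well. Inequality (4) holds with $h/\alpha$ in place of $h$, and Theorems 1 and 4 follow as before.

For a hierarchy with $H$ levels, give each series the budget $\epsilon/H$. The series on one level aggregate disjoint sets of users. A change to one user's data within a period thus affects at most $H$ series, and their translations have total norm at most $\epsilon$. This covers any joint post-processing of the records.

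## 6. Discussion

This section compares the two proofs and justifies the corrections announced in the introduction.

**What is simpler.** FV bound the sensitivity through four sign cases, with further subcases. They then invoke the sparse vector theorem, the Laplace mechanism theorem, sequential and parallel composition, and post-processing immunity. Here, Lemma 2 replaces the case analysis, and Lemma 1 with one translation replaces the five theorems.

The saving remains if the original argument is supplied with the short alignment proof of the sparse vector theorem (Zhang & Kifer, 2017). That one step already needs Lemma 1 and the first two components of $v$. Appending the other two components finishes the whole proof.

For accuracy, FV separate reconstruction error from perturbation error, bound a cross term, and sum interval by interval. They also treat the noise at an interpolated point as one Laplace variable, although it combines two. Theorem 2 compares each noisy sample directly with $x_t$. No cross term survives, and the distribution of the interpolated noise is never needed.

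**The corrections.** The privacy proofs of FV concern one period, but their paper also asserts $w$-event $\epsilon$-privacy for streams. For the adaptive sampler, this fails for some divisions of the budget.

**Example 1.** Let $k\ge2$, $w\ge2k-1$, and $p=1$, so that $\hat x_t=\max(\tilde x_t,0)$. Over two periods, let $x=0$. Let $x'$ equal $1$ on the last $k-1$ steps of the first period and the first $k$ steps of the second, and $0$ elsewhere. These streams are $w$-neighbors.

Let $A$ be the event that every test rejects in the first period and every test accepts in the second. The former tests read only unchanged values. The latter concern adjacent points and have score zero. So $A$ has the same positive probability under both inputs, and on $A$ all $2k-1$ changed values are sampled.

Let $B$ be the event that all released values exceed $1$, or equivalently that all noisy samples do. On $B$, the release almost surely determines the sample sets: an index $t>1$ is sampled exactly when the slope changes at $t$, with each period extended constantly to the right. Hence $A\cap B$ is an event about the release, up to a null set.

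Each changed sample multiplies its probability by $\Pr[z_t>0]/\Pr[z_t>1]=e^{\epsilon_p/k}$, so

$$\frac{\Pr_{x'}[A\cap B]}{\Pr_x[A\cap B]}=e^{(2-1/k)\epsilon_p}.$$

This exceeds $e^\epsilon$ whenever $\epsilon_p>k\epsilon/(2k-1)$. It also shows that the coefficient $2$ of $\epsilon_p$ in Theorem 4 cannot be replaced by a smaller constant. For the variant that forces $w\in S$, changing only $k-1$ steps of the second period gives the exponent $(2-2/k)\epsilon_p$.

The second correction concerns the proof of Theorem 9 of FV, which assigns sensitivity $1$ to a feature query. Neighboring periods can differ at all $w$ steps, and noise calibrated to sensitivity $1$ is insufficient.

**Example 2.** Let $p=2$ and $F_2=\{[w]\}$, and suppose that $y\sim\mathrm{Lap}(1/\epsilon_o)$. For a constant period $x\ge0$, Theorem 3 and then Theorem 2 with $L=0$ give

$$\mathbb E\Big(\sum_t\hat x_t-\sum_tx_t\Big)^2\le\frac1w\,\mathbb E\|\tilde x-x\|_2^2+\mathbb Ey^2\le\frac{2k^2}{\epsilon_p^2}+\frac{2}{\epsilon_o^2}.$$

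The all-zero and all-one periods are neighbors, with totals $0$ and $w$. Fix $k$ and the budgets, and let $w\to\infty$. By Markov's inequality, the probability that $\sum_t\hat x_t>w/2$ tends to $0$ for the first input and to $1$ for the second. The release is therefore not $\epsilon$-private for large $w$.

## 7. Related Work

The algorithm, its guarantees, and the extensions in Section 5.2 are due to Fioretto and Van Hentenryck (2019), who also published an extended abstract (2020). Theirs is the only earlier analysis of OptStream known to the present author.

Lemma 1 is the density calculation behind the Laplace mechanism (Dwork et al., 2006). The sparse vector technique originates with Dwork, Naor, Reingold, Rothblum, and Vadhan (2009) and was developed by Hardt and Rothblum (2010). Shifting the threshold by $\Delta$ and the accepted queries by $2\Delta$ is the standard way to analyze it (Dwork & Roth, 2014; Lyu, Su, & Li, 2017). Lyu et al. also treat noisy measurements of the accepted queries, by composition.

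Barthe, Gaboardi, Grégoire, Hsu, and Strub (2016) express such arguments as couplings. Zhang and Kifer (2017) and Ding, Wang, Zhang, and Kifer (2019) develop them as *randomness alignments* of entire programs. The proof of Theorem 1 is an instance of their method, and no novelty is claimed for the method itself.

Adding up privacy costs over a window, as in Theorem 4, follows Kellaris et al. (2014). Theorem 3 is the textbook nonexpansiveness of projection onto a convex set.

## 8. Conclusions

This paper derived the privacy of OptStream from one translation of its noise, and its error bound from the fact that interpolation takes convex combinations. Both proofs are elementary and give explicit constants. The translation also shows where the budget is spent in time. A fixed sampling grid spends at most $\epsilon$ in every window, whereas an adaptive sampler can place almost $2k$ samples in one window and must be budgeted accordingly.
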